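# A SHORT PROOF OF THE HALL–KANG THEOREM ON UNIMODAL DATA SHARPENING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Data sharpening makes a kernel density estimator unimodal by moving the data through the least possible $L_1$ distance. The main theorem of Hall and Kang (2005) concerns a smooth, strictly unimodal density, a smooth, symmetric, unimodal kernel with compact support, and a bandwidth of size $n^{-1/5}$. It assumes that unimodality can be attained by moving the data a total distance $o(n^{2/5})$. It concludes that, with probability tending to 1, no datum in a given compact set avoiding the mode and the ends of the support is moved, none is moved into that set, and the estimator and its derivative change by uniformly small amounts. We give a short proof of the full theorem. It rests on one deterministic observation: an optimally moved datum travels only near critical points of the sharpened estimator. The same observation shows that the conclusion about the data needs only a total distance $o_p(n^{3/5})$. We verify this weaker condition when, in addition, the density has a nondegenerate mode and a finite seventh moment and the kernel has three bounded derivatives.

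*Key words and phrases:* Data sharpening, exchange argument, kernel methods, nonparametric density estimation, optimal transport, order constraint, unimodal density.

## 1. Introduction

A kernel estimator of a unimodal density usually has the right shape wherever the density is steep. Its false modes appear near the true mode and in the tails. A method for removing them should therefore act locally, and leave the rest of the estimator alone.

Data sharpening, proposed for constrained estimation by Braun and Hall (2001), moves the observations as little as possible subject to the estimator being unimodal. Nothing in this definition forces the adjustment to be local. Nevertheless Hall and Kang (2005, Theorem 3.1) showed that it is local when distance is measured in $L_1$ terms, under smoothness conditions and provided unimodality can be achieved at a cost of $o(n^{2/5})$. Theirs is the only proof of which we are aware. In this paper we give a simpler one.

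The original proof constructs a second sharpened dataset, by returning to their starting points all the observations that come from a region where the density is steep. It then has to show that the new estimator is unimodal. A second argument deals with observations that arrive in the region, and a third, given after the theorem, with those that cross it. The first step is delicate. It uses the assertion, called $(\mathrm R_1)$ there, that the estimator is unchanged outside a slightly larger region. However, an observation might have been sent far away to fill a valley in a tail, and returning it would reopen the valley. The bound on total cost does not by itself exclude this.

We replace these three arguments by a single move. Suppose an observation travels through a place where the sharpened estimator has nonzero slope. There must be a sharpened value nearby, since otherwise the slope would be zero. Let the observation stop just short of that value, and let the value's previous owner complete the journey. The total distance falls, and the only effect on the estimator is an arbitrarily small shift of one kernel, in a place where such a shift cannot create a mode. Thus optimal sharpening moves data only near critical points of the resulting estimator. This holds for every sample and every bandwidth, and it covers departures, arrivals and crossings at once. Hall and Kang's theorem follows as soon as the derivative of the estimator is known to be consistent, and that takes a few lines.

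The same observation helps with the assumption on cost. Hall and Kang check that assumption in two further theorems, using strong approximation of the empirical process and high-order expansions in the tails. We show that, for the conclusion that the data are unmoved, a cost of $o_p(n^{3/5})$ suffices. An elementary construction achieves this if the mode is nondegenerate, the seventh moment is finite and the kernel has three bounded derivatives. These additions play no part in our proof of the main theorem.

Several of our ingredients have precedents. Hall and Kang themselves shorten a move in the last step of their proof, and they relay one observation by another when deducing from their theorem that long moves do not occur. We use these two operations together, as the starting point. The greedy algorithm of Wolters (2012) slides sharpened values towards the data for as long as the constraint permits. In optimal transport, the principle that a projection moves mass only where the constraint is active is known for upper bounds on a density; see De Philippis, Mészáros, Santambrogio and Velichkov (2016, Section 5). Our lemma is an analogue for a constraint on the slope of a kernel estimator. Other shape-constrained estimators based on transport distances are studied by Cumings-Menon (2017) and Matsuda and Wong (2026).

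Section 2 defines the estimator, Section 3 states and discusses the results, and Section 4 contains the proofs. The complete proof of the main theorem is in Section 4.1.

## 2. Methodology

We call a density unimodal if it is nondecreasing to the left of some point and nonincreasing to the right of it. For a continuously differentiable density, this property depends only on the sign of the derivative at each point. Such a density is uniquely unimodal if its derivative has just one zero in the interior of its support.

Let $\mathcal X=(X_1,\ldots,X_n)$ be a random sample from a density $f$. Given a kernel $K$, a bandwidth $h$ and any $\mathcal Y=(Y_1,\ldots,Y_n)\in\mathbb R^n$, put

$$
\hat f_{\mathcal Y}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-Y_i}{h}\Big),\qquad D(\mathcal X,\mathcal Y)=\sum_{i=1}^n|X_i-Y_i| .
$$

Say that $\mathcal Y$ is *feasible* if $\hat f_{\mathcal Y}$ is unimodal, and *optimal* if it minimises $D(\mathcal X,\mathcal Y)$ among feasible datasets. Write $\Delta$ for the minimum.

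For a continuous, unimodal kernel the minimum is attained. Indeed, the feasible set contains every dataset whose values are all equal, and it is closed, since a density that is a pointwise limit of unimodal densities is unimodal. There may be several optimal datasets, but they share the value $\Delta$.

If $Y_i\ne X_i$, we call the closed interval with endpoints $X_i$ and $Y_i$ the *path* of $X_i$. An observation that is not moved has no path.

## 3. Theoretical Properties

We work under the conditions of Hall and Kang (2005). The kernel $K$ is a probability density that is symmetric, uniquely unimodal and compactly supported, and has two bounded derivatives on the real line. We refer to this as $(\mathrm C_{K,1})$.

The class $\mathcal F_0$ consists of the unimodal densities $f$ that satisfy the following requirements. The support is an interval with endpoints $-\infty\le a_f<b_f\le\infty$, and there is a unique mode $m_f\in(a_f,b_f)$. The derivative $f'$ is bounded and uniformly continuous on the real line. Finally, $|f'|$ is bounded away from zero on $\mathcal S(c)=[c_1,c_2]\cup[c_3,c_4]$ whenever

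$$
a_f<c_1<c_2<m_f<c_3<c_4<b_f . \tag{3.1}
$$

Let $h_0=n^{-1/5}$, and write $h\asymp h_0$ if $h/h_0$ is bounded away from zero and infinity.

**Theorem 3.1** (Hall and Kang (2005)). *Assume $f\in\mathcal F_0$, $(\mathrm C_{K,1})$ and $h\asymp h_0$. Suppose some algorithm produces, with probability 1, a feasible dataset $\mathcal Y^*$, and that*

$$
h_0^2\,D(\mathcal X,\mathcal Y^*)\to0\quad\text{in probability}. \tag{3.2}
$$

*Then for each $c$ satisfying (3.1), as $n\to\infty$,*

$$
P\{\text{for every optimal }\mathcal Y,\text{ no path meets }\mathcal S(c)\}\to1 . \tag{3.3}
$$

*In particular, with probability tending to 1, $Y_i=X_i$ whenever either $X_i$ or $Y_i$ lies in $\mathcal S(c)$. Moreover, uniformly over optimal $\mathcal Y$,*

$$
\sup_x|\hat f_{\mathcal Y}(x)-\hat f_{\mathcal X}(x)|=o_p(h_0),\qquad
\sup_x|\hat f'_{\mathcal Y}(x)-\hat f'_{\mathcal X}(x)|=o_p(1). \tag{3.4}
$$

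This contains the original statement, in which (3.2) is assumed to hold almost surely and only the endpoints of paths are considered. Applying (3.3) to a slightly larger set shows that, with probability tending to 1, $\hat f_{\mathcal Y}=\hat f_{\mathcal X}$ throughout $\mathcal S(c)$. Hall and Kang remark, without proof, that their results also hold for the Gaussian kernel. That case lies outside their theorem as stated, and we do not treat it.

Condition (3.2) is equivalent to $\Delta=o_p(n^{2/5})$, and it ensures that $\hat f'_{\mathcal Y}$ is close to $f'$ everywhere. To obtain (3.3) we need this only on a few short intervals, because no path can cross them. That allows a larger cost.

**Theorem 3.2.** *Assume $f\in\mathcal F_0$, $(\mathrm C_{K,1})$ and $h\asymp h_0$. If $\Delta=o_p(n^{3/5})$, then (3.3) holds for each $c$ satisfying (3.1).*

The gain is useful because replacing the whole sample by quantiles of a distribution with light tails costs only $O_p(n^{1/2})$. Let $(\mathrm C_f)$ denote the condition that $f''$ exists and is bounded near $m_f$, is continuous at $m_f$, and satisfies $f''(m_f)<0$. Let $(\mathrm C_{K,2})$ denote $(\mathrm C_{K,1})$ together with the existence of a bounded third derivative.

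**Theorem 3.3.** *Assume $f\in\mathcal F_0$, $(\mathrm C_f)$, $(\mathrm C_{K,2})$, $h\asymp h_0$ and $E|X_1|^7<\infty$. Then $\Delta=o_p(n^{3/5})$, and so (3.3) holds for each $c$ satisfying (3.1).*

In checking (3.2), Hall and Kang assume $(\mathrm C_f)$ and $(\mathrm C_{K,2})$, and also that $|f^{(j)}(x)|\asymp|x|^{-\alpha-j}$ in each tail for some $\alpha>8$. The range of $j$, and the number of derivatives required of $K$, depend on $\alpha$. The case $j=0$ already implies a finite seventh moment, so Theorem 3.3 gives (3.3) under weaker conditions. It does not give (3.2) or (3.4), and in that respect does not replace their Theorems 3.2 and 3.3.

## 4. Technical Arguments

Let $[-R,R]$ be the support of $K$, and let $M$ be a bound for $|K'|$ and $|K''|$, and in Section 4.3 also for $|K'''|$. Write $F$ for the distribution function of $f$ and $F_n$ for the empirical distribution function of $\mathcal X$. The only result that we quote is the classical bound $\sup|F_n-F|=O_p(n^{-1/2})$; see, for example, Dvoretzky, Kiefer and Wolfowitz (1956).

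### 4.1. Proof of Theorem 3.1

**Lemma.** *Assume $(\mathrm C_{K,1})$. Let $\mathcal X$ and $h>0$ be arbitrary, and let $\mathcal Y$ be optimal. If $x$ lies on a path, then $\hat f'_{\mathcal Y}$ has a zero in $J=[x-3Rh,\,x+3Rh]$.*

*Proof.* Suppose there is no such zero. By symmetry we may assume that $X_i\le x\le Y_i$ and $X_i<Y_i$. There is an index $j$ with

$$
X_i<Y_j\le Y_i\qquad\text{and}\qquad x\le Y_j\le x+2Rh .
$$

Indeed, if $Y_i\le x+2Rh$ we take $j=i$. Otherwise we use the fact that $\hat f'_{\mathcal Y}(x+Rh)\neq0$, which forces some $Y_j$ to lie in $(x,x+2Rh)$.

For $0<t<\min(Rh,\,Y_j-X_i)$, define $\mathcal Z$ by

$$
Z_i=Y_j-t,\qquad Z_j=Y_i\ \text{ if } j\ne i,\qquad Z_k=Y_k\ \text{ for all other }k .
$$

The distance moved by $X_i$ falls by $(Y_i-Y_j)+t$. If $j\neq i$, the distance moved by $X_j$ rises by at most $Y_i-Y_j$. Hence $D(\mathcal X,\mathcal Z)\le D(\mathcal X,\mathcal Y)-t$.

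Apart from labelling, $\mathcal Z$ is just $\mathcal Y$ with the single value $Y_j$ replaced by $Y_j-t$. Therefore $\hat f'_{\mathcal Z}-\hat f'_{\mathcal Y}$ vanishes outside $J$, and is bounded in absolute value by $Mt/(nh^3)$. Since $\hat f'_{\mathcal Y}$ is continuous and has no zero in $J$, for small $t$ the two derivatives have the same sign everywhere. Then $\mathcal Z$ is feasible, contradicting the optimality of $\mathcal Y$. $\square$

Now let $\mathcal Y$ be any optimal dataset. By the mean value theorem, for $r=0,1$,

$$
\sup|\hat f^{(r)}_{\mathcal Y}-\hat f^{(r)}_{\mathcal X}|\le\frac{M\Delta}{nh^{r+2}}\le\frac{M\,D(\mathcal X,\mathcal Y^*)}{nh^{r+2}}=o_p(h_0^{1-r}), \tag{4.1}
$$

using (3.2) and $n=h_0^{-5}$. This proves (3.4).

Next we show that $\hat f'_{\mathcal X}$ is consistent, by the standard device of Nadaraya (1965) and Schuster (1969). For a distribution function $G$, put $\kappa_G(x)=h^{-1}\int K\{(x-y)/h\}\,dG(y)$. Integration by parts gives $\kappa_G^{(r)}(x)=h^{-r-1}\int G(x-hu)K^{(r+1)}(u)\,du$. Hence, for any two distribution functions $G$ and $H$,

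$$
\sup|\kappa^{(r)}_G-\kappa^{(r)}_H|\le 2RM\,h^{-r-1}\sup|G-H| . \tag{4.2}
$$

Here $r=1$, although $r=2$ is also allowed under $(\mathrm C_{K,2})$. Now $\kappa_{F_n}=\hat f_{\mathcal X}$, and $\kappa_F'(x)=\int K(u)f'(x-hu)\,du$ converges uniformly to $f'(x)$ because $f'$ is uniformly continuous. Therefore

$$
\sup|\hat f'_{\mathcal X}-f'|\le O_p(h^{-2}n^{-1/2})+o(1)=o_p(1). \tag{4.3}
$$

Choose $\epsilon>0$ so small that $c'=(c_1-\epsilon,c_2+\epsilon,c_3-\epsilon,c_4+\epsilon)$ satisfies (3.1), and put $\eta=\inf_{\mathcal S(c')}|f'|>0$. By (4.1) and (4.3), with probability tending to 1, every optimal $\mathcal Y$ satisfies $\sup|\hat f'_{\mathcal Y}-f'|<\eta$. In that event $\hat f'_{\mathcal Y}$ has no zero in $\mathcal S(c')$. Once $3Rh\le\epsilon$, the lemma shows that no path meets $\mathcal S(c)$. This proves (3.3), and completes the proof of the theorem. $\square$

### 4.2. Proof of Theorem 3.2

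We treat $[c_1,c_2]$; the argument for $[c_3,c_4]$ is its mirror image. Take $\epsilon$ and $\eta$ as above. Each of $[c_1-\epsilon,c_1]$ and $[c_2,c_2+\epsilon]$ contains $N=\lfloor\epsilon/(9Rh)\rfloor$ disjoint closed intervals of length $8Rh$, which we call windows. Note that $Nnh^3\asymp n^{3/5}$. By (4.3), which did not use (3.2), and the assumption on $\Delta$, the event

$$
\hat f'_{\mathcal X}>\tfrac12\eta\ \text{ on }[c_1-\epsilon,c_2+\epsilon],\qquad \frac{4M\Delta}{Nnh^3}<\tfrac12\eta
$$

has probability tending to 1. Assume it occurs, and let $\mathcal Y$ be optimal.

The $i$th term in $\hat f'_{\mathcal Y}-\hat f'_{\mathcal X}$ is bounded in absolute value by $M|X_i-Y_i|/(nh^3)$. It vanishes outside two intervals of length $2Rh$, which together meet at most four of the $N$ windows on either side. Summing over the windows $W$ on that side,

$$
\sum_W\sup_W|\hat f'_{\mathcal Y}-\hat f'_{\mathcal X}|\le\frac{4M\Delta}{nh^3}<\tfrac12N\eta .
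$$

Hence on each side there is a window throughout which $\hat f'_{\mathcal Y}>0$. Let $u<c_1$ and $v>c_2$ be the centres of these two windows. By the lemma, no path comes within $Rh$ of $u$ or $v$. Thus each path either lies in $(u+Rh,v-Rh)$ or is disjoint from $[u-Rh,v+Rh]$.

We can now safely apply Hall and Kang's idea of restoring data. Form $\mathcal Z$ from $\mathcal Y$ by putting $Z_i=X_i$ for every path of the first kind. Then $\hat f_{\mathcal Z}=\hat f_{\mathcal Y}$ outside $(u,v)$, while on $[u,v]$ we have $\hat f_{\mathcal Z}=\hat f_{\mathcal X}$, which is increasing there. Since $\hat f'_{\mathcal Y}(v)>0$, all modes of $\hat f_{\mathcal Y}$ lie to the right of $v$, and so $\hat f_{\mathcal Z}$ is unimodal. If there were a path of the first kind then $D(\mathcal X,\mathcal Z)<\Delta$, which is impossible. Therefore no path meets $[c_1,c_2]$. $\square$

### 4.3. Proof of Theorem 3.3

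We move the data to the quantiles of a truncated version of $f$, made slightly steeper so that its slope dominates the discretisation error. Without loss of generality $m_f=0$. Fix $t>0$, and define

$$
T=t\,h_0^{-1/3},\qquad\theta=\frac{3RMT^2}{nh^2},\qquad f_T(x)=f(x)\,I(|x|\le T),\qquad\tau(x)=\frac{\max(T-|x|,0)}{T^2}.
$$

Then $T\to\infty$, $\theta\to0$, and $\tau$ is a density. For large $n$ let $g=(1-\theta)f_T+\gamma\tau$, where $\gamma\ge\theta$ is chosen so that $g$ integrates to 1. Let $G$ be the corresponding distribution function.

Form $\mathcal Z$ by sending the $i$th smallest observation to $G^{-1}\{(i-\frac12)/n\}$, and let $G_n$ be the empirical distribution function of $\mathcal Z$. All the $Z_i$ lie in $[-T,T]$, and $\sup|G_n-G|\le1/(2n)$. By (4.2),

$$
\sup|\hat f^{(r)}_{\mathcal Z}-\kappa_G^{(r)}|\le\frac{RM}{nh^{r+1}},\qquad r=1,2. \tag{4.4}
$$

First we show that $\mathcal Z$ is feasible for large $n$. If $x\ge T$, every term in $\hat f'_{\mathcal Z}(x)$ is nonpositive. If $Rh\le x\le T$, the component $f_T$ makes a nonpositive contribution to $\kappa_G'(x)$, since it is nonincreasing on $[0,\infty)$. Also $\tau'(x-hu)$ is nonpositive for $|u|<R$, and equals $-T^{-2}$ for $0<u<R$. Therefore

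$$
\kappa_G'(x)\le\gamma\int K(u)\,\tau'(x-hu)\,du\le-\frac{\theta}{2T^2}=-\frac{3RM}{2nh^2},
$$

and (4.4) gives $\hat f'_{\mathcal Z}(x)<0$. Thus $\hat f'_{\mathcal Z}\le0$ on $[Rh,\infty)$. In the same way, $\hat f'_{\mathcal Z}\ge0$ on $(-\infty,-Rh]$.

For large $n$, on $[-2Rh,2Rh]$ the function $\tau$ is concave and $f_T''\le\frac12f''(0)$. Hence $\kappa_G''\le\frac12(1-\theta)f''(0)$ on $[-Rh,Rh]$. Since $f''(0)<0$ and $nh^3\to\infty$, (4.4) shows that $\hat f_{\mathcal Z}$ is concave on that interval. It follows that $\hat f_{\mathcal Z}$ is unimodal.

It remains to bound the cost. Because the data are matched in increasing order, the number of paths containing $x$ equals $n|F_n(x)-G_n(x)|$ for almost every $x$. Therefore

$$
\Delta\le D(\mathcal X,\mathcal Z)\le n\int|F_n-F|+n\int|F-G|+n\int|G-G_n| . \tag{4.5}
$$

The first term on the right has expectation at most $n^{1/2}\int\{F(1-F)\}^{1/2}$, and this integral is finite since $F(x)\{1-F(x)\}=O(|x|^{-7})$. The third term is at most $T$.

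For the second term, let $X$ have density $f$. When $|X|\le T$, put $X'=X$ with probability $1-\theta$. In all other cases draw $X'$ independently from $\tau$. Then $X'$ has density $g$. Moreover $|F(x)-G(x)|$ is at most the probability that $x$ lies between $X$ and $X'$, and so

$$
\int|F-G|\le E|X-X'|\le2\theta T+2E\{|X|\,I(|X|>T)\}\le2\theta T+2T^{-6}E\{|X|^7I(|X|>T)\}.
$$

Substituting into (4.5) we obtain

$$
h_0^3\,E(\Delta)\le O(h_0^{1/2})+6RM\,t^3(h_0/h)^2+2t^{-6}E\{|X|^7I(|X|>T)\}+h_0^3T .
$$

As $n\to\infty$ every term on the right except the second converges to zero. The second is bounded by a constant multiple of $t^3$, and $t>0$ was arbitrary. Hence $E(\Delta)=o(h_0^{-3})=o(n^{3/5})$, and Theorem 3.2 gives (3.3). $\square$
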